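# Random Access Is Within a Polylogarithmic Factor of Fully Coordinated Control under Independent Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much throughput a wireless network loses when its links must act before they can share their current channel states. The topology is arbitrary, each link has $M$ transmission modes and at most $K$ interferers, and a transmission succeeds when its total interference is below a threshold. Channel gains are mutually independent and i.i.d. over slots. We show that random access, in which each link sees only its own channel and shared randomness, supports the capacity region of a controller that sees every gain, scaled down by $O(\log K\,\log^2(KM)/\log\log(KM))$. On conflict graphs this loss is optimal in the worst case to within a factor $O(\log\log K)$, and one round of priority contention reduces the worst-case loss to exactly $\Theta(\log^2K/\log\log K)$. Every protocol with a bounded number of local message rounds per slot loses $\Omega(\log K/(\log\log K)^2)$ on some conflict graph. For backlogged sources, a distributed algorithm that uses delayed local measurements attains the guarantees, with a delay that may be exponential in the network size.**

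***Index Terms*—Channel state information, distributed scheduling, fading, local algorithms, random access, stochastic optimization.**

## I. Introduction

Neely, Modiano, and Li [1] showed that a time varying network can be driven to its optimally fair operating point by three separate algorithms, for flow control, routing, and resource allocation. The first two are local. The third, which descends from the max-weight rule of [2], solves an optimization over all interfering links and needs all of their *current* channel states. Queue backlogs change slowly and can be reported late. A fast fading state is useless one slot after it is measured. The need for fresh global channel knowledge is therefore a basic obstacle to running this theory with local protocols.

Section VII of [1] considers two local substitutes for networks in which each link has at most $K$ competitors. A multi-round greedy scheme supports a fraction $1/K$ of the capacity region, and single-round random access supports a fraction of about $1/(eK)$. This leaves open how much of the loss is inherent.

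In this paper, we show that when the channels fade independently, the inherent loss is polylogarithmic in $K$. For conflict graphs, the factor by which the capacity region must be scaled down obeys the following bounds.

| Current information available to a link | Loss on every graph | Loss on some graph |
|---|---|---|
| Its own channel (random access) | $O\big(\frac{\log^3K}{\log\log K}\big)$ | $\Omega\big(\frac{\log^3K}{(\log\log K)^2}\big)$ |
| One round of priority contention | $O\big(\frac{\log^2K}{\log\log K}\big)$ | $\Omega\big(\frac{\log^2K}{\log\log K}\big)$ |
| Any fixed number $r\ge1$ of message rounds | $O\big(\frac{\log^2K}{\log\log K}\big)$ | $\Omega\big(\frac{\log K}{(\log\log K)^2}\big)$ |

The random access guarantee also holds in the signal to interference plus noise ratio (SINR) model, with polynomially many power and rate levels. There the benchmark controller knows every direct and cross gain, while each link knows only its own direct gain. No geometry is assumed. The bounds do not depend on the number of links, the fading distributions, or the spread of the link rates. They are asymptotic, and we have not optimized their constants.

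Previous work on distributed scheduling is found in [3]–[15]. When channels are static, pick-and-compare and carrier sensing algorithms achieve the full capacity region by improving a schedule over many slots [3]–[5]. Under fading, full throughput is obtained for complete conflict graphs in [6]. It is obtained for general graphs in [7] when contention can be made fast compared with the channel. Otherwise, [7] guarantees a fraction determined by the chromatic number or by the ratio of mean to peak rate. Greedy rules under fading are analyzed in [8], [9], and channel-unaware carrier sensing under physical interference in [10]. To our knowledge, all earlier guarantees for arbitrary interference graphs are polynomially small in $K$ in the worst case.

Channel-aware random access is known to be within a constant of centralized scheduling in a single collision domain [11], and in symmetric Rayleigh fading networks [12]. Optimal control under restricted information is developed in [13] and [14]. Our random access policies are the correlated strategies of [14], and our contribution is to compare them with full information on every network. The delayed-information setting of [13] and the interference degree guarantees of [15] provide further context for this comparison.

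The proof of achievability conditions on a sparse random sample of an optimal schedule. This device is known as pinning or correlation rounding [16], [17]. It acts here as a probabilistic form of the graph container method [18], which gives squared logarithmic bounds for independent sets in random subgraphs of pseudorandom graphs [19]. Polylogarithmic losses also appear in online selection, where the selector sees all of its earlier choices [20]. We need simultaneous decisions, arbitrary weights, additive interference, and bounds free of the network size. The converses use the planting argument of [21], orthogonality graphs as in [22], the consistency graphs of [23], and the interpolation method for local algorithms of [24], [25].

The next section gives an example. Section III states the model and the main theorems, which are proved in Sections IV and V. Section VI gives the distributed algorithm.

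## II. A Multi-Cell Example

Consider $m$ cells, each with $m$ clusters of $m$ links. Two links conflict if they lie in the same cluster or in different cells, so $K\approx m^3$. Each link is independently ON with probability $1/m$, and can deliver one packet when ON. No schedule delivers more than $m$ packets per slot.

If each link attempts with probability $1/K$, as in [1], the throughput is $O(1)$, even when attempts are reserved for ON slots. If a conflict-free schedule is fixed before the channels are seen, the throughput is at most 1. Now suppose that one cell is chosen in advance and all of its ON links transmit. Each of its clusters has exactly one ON link with probability at least $1/e$, so the throughput is at least $m/e$.

The good policy thus selects in advance a set that still contains many conflicts, and lets the fading remove most of them. We show that a comparable choice exists in every network, even when no cell structure is visible.

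Independence is essential. Suppose instead that one uniformly chosen cell has a single, uniformly chosen ON link in each cluster, while links in other cells are independently ON with probability $1/m^2$. Coordination delivers at least $m$ packets. Consider random access in which $a_c$ links of cell $c$ transmit when ON, and let $a=\sum_ca_c$. Each such link succeeds with probability at most $(2/m^2)e^{-(a-a_c)/m^2}$. The cell with the largest $a_c$ contributes at most 2. The others have $a-a_c\ge a/2$ and together contribute at most $4/e$. The loss is therefore of order at least $K^{1/3}$.

## III. Control with Local Channel Knowledge

### A. Channels and Interference

There are $L$ links, which are the vertices of an undirected *interference graph*. The neighbors of link $l$ form the set $\mathcal N(l)$, and $|\mathcal N(l)|\le K$. We take $K\ge16$. The complete graph is allowed.

In each slot, link $l$ has a state $S_l$. Each $j\in\mathcal N(l)$ has a cross gain $Z_{lj}$ into the receiver of $l$. These variables take finitely many values. We assume *independent fading*: all variables $S_l$ and $Z_{lj}$ are mutually independent, and the whole collection is i.i.d. over slots. Their distributions are arbitrary and may differ.

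Link $l$ chooses a mode $X_l\in\{0,1,\dots,M\}$, where 0 means idle. In mode $a\ge1$ it delivers the rate $\mu_l=b_l(a,S_l)\ge0$ if

$$\sum_{j\in\mathcal N(l)}\phi_{lj}(X_j,a,S_l,Z_{lj})\le1. \tag{1}$$

Otherwise $\mu_l=0$, and the data stays in its queue. The functions $\phi_{lj}$ take values in $[0,\infty]$ and vanish when $X_j=0$.

For the SINR model, let mode $a$ have power $P_a$ and threshold $\beta_a$, and let $\sigma_l^2$ be the noise power. Take $\phi_{lj}=P_{X_j}Z_{lj}/(P_aS_l/\beta_a-\sigma_l^2)$, with $b_l(a,S_l)=0$ when the denominator is not positive. Infinite values of $\phi_{lj}$ express half-duplex constraints, and wired links have no neighbors. A *conflict network* is the case $M=1$ in which a link succeeds exactly when no neighbor transmits.

### B. Scheduling Policies

Let $\omega$ be any random variable that is independent of the current channels and known to all links. It may contain shared and private coins and the entire past of the network. We consider four classes of policies.

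- *Coordinated:* the modes depend on $\omega$ and on all current states and gains.
- *Random access:* $X_l$ depends only on $(\omega,S_l)$.
- *One-round contention* (conflict networks): using $(\omega,S_l)$, link $l$ stays silent or announces a priority. It transmits if its priority is strictly larger than every priority announced by its neighbors.
- *$r$-local* (conflict networks): $X_l$ depends on $\omega$ and on the states of the links within distance $r$ of $l$. This includes every protocol with $r$ rounds of messages between neighbors, whatever the message size or computation.

For weights $w_l\ge0$, let $\mathrm{OPT}(w)$, $\mathrm{RA}(w)$, $\mathrm{CON}(w)$, and $\mathrm{LOC}_r(w)$ be the maximum of $\sum_lw_l\mathbb E\{\mu_l\}$ over these classes. By conditioning on $\omega$, each maximum is attained by a deterministic policy. In a conflict network, equal priorities reproduce random access, so $\mathrm{RA}\le\mathrm{CON}\le\mathrm{LOC}_1$.

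### C. Main Results

*Theorem 1 (Achievability):* There is a universal constant $C$ such that, under independent fading, the following hold for all $w\ge0$.

(a) In every network of Section III-A,
$$\mathrm{OPT}(w)\le\rho_0\,\mathrm{RA}(w),\qquad \rho_0\triangleq C\,\frac{\ln K\,\ln^2(KM)}{\ln\ln(KM)}.$$

(b) In every conflict network,
$$\mathrm{OPT}(w)\le\rho_1\,\mathrm{CON}(w),\qquad \rho_1\triangleq C\,\frac{\ln^2K}{\ln\ln K}.$$

Let $\Lambda$ be the multi-hop capacity region under full coordination, as defined in [1].

*Corollary 1:* Under the assumptions of Theorem 1(a), every rate matrix in $\Lambda/\rho_0$ can be routed over the mean link rates of a random access policy. In a conflict network, the same holds for $\Lambda/\rho_1$ with one-round contention.

*Proof:* The nonnegative vectors dominated by mean link rate vectors of a class form a polytope. Theorem 1 compares the support functions of these polytopes, so the coordinated polytope divided by $\rho_0$ (or $\rho_1$) lies in the smaller one. By [1, Theorem 1], each matrix in $\Lambda$ is a multicommodity flow over the mean link rates of a coordinated policy. Scale this flow. □

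In particular, all sessions can simultaneously receive a fraction $1/\rho_0$ of their optimally fair rates, whatever their utility functions.

*Theorem 2 (Converse):* There is a constant $c>0$ such that, for all sufficiently large $K$, each of the following holds for some conflict network of degree at most $K$ and some nonzero $w$. The links are independently ON (rate 1) or OFF (rate 0).

(a) $\mathrm{OPT}(w)\ge c\,\dfrac{\ln^3K}{(\ln\ln K)^2}\,\mathrm{RA}(w)$.

(b) $\mathrm{OPT}(w)\ge c\,\dfrac{\ln^2K}{\ln\ln K}\,\mathrm{CON}(w)$.

(c) For any given $r$, $\mathrm{OPT}(w)\ge c\,\dfrac{\ln K}{(\ln\ln K)^2}\,\mathrm{LOC}_r(w)$.

Because $\omega$ may contain the whole past, these bounds apply to the long run throughput of adaptive algorithms with single-hop traffic and unlimited delay. Part (c) shows that the full throughput results for static channels [3]–[5] have no analogue with bounded local communication under fast fading, even up to a constant factor.

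### D. Intuitive Description of the Policy

The shared randomness simulates a slot, computes its optimal schedule, and reveals a random fraction $T$ of the active links. Each link then computes its posterior probability of being in that schedule. It attempts in the real slot with a probability proportional to this posterior, using only real states in which the simulated schedule might have used it.

Revealing more links reduces collisions, because the posterior comes to concentrate on mutually compatible links. The posterior interference at a typical active link is about $(\log K)/T$. Revealing too many links, however, identifies the simulated channel states, which have nothing to do with the real ones. Each revealed link carries about $\log K$ bits, and we can afford about $\log\log K$ bits per active link. Hence $T\approx\log\log K/\log K$, and attempts must be thinned by $\log^2K/\log\log K$. Without priorities, another factor $\log K$ is spent to keep light links from colliding with heavy ones.

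## IV. Performance Analysis

Here we prove Theorem 1. Fix $w$, consider a single slot, and write $\mathrm{OPT}=\mathrm{OPT}(w)$. The *value* of link $l$ in mode $a$ and state $s$ is $v_l(a,s)=w_lb_l(a,s)$. A positive value has *class* $k\in\mathbb Z$ if it lies in $[2^k,2^{k+1})$. A *label* $i=(l,a,k)$ is *active* if $X_l=a$ and $v_l(a,S_l)$ has class $k$.

### A. Pruning the Optimal Schedule

The first step removes all dependence on the network size and the range of the values. Define $P\triangleq\lceil\log_2(8K^3)\rceil$.

*Lemma 1:* Either $\mathrm{RA}(w)\ge\mathrm{OPT}/16$, or there is a schedule $X$, a function of $(S,Z)$, with the following properties.

1. Every active link satisfies (1), and the expected total value is at least $\mathrm{OPT}/2$.
2. Every label is active with probability zero or at least $1/(2KMP)$.
3. If two labels of positive probability belong to equal or adjacent links, their classes differ by less than $P$.

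*Proof:* Let $v_l^*=\max_av_l(a,S_l)$, and let $u_l$ be the smallest number with $\Pr[v_l^*>u_l]\le1/(2K)$. Using a private coin, choose an event $E_l$ of probability exactly $1/(2K)$ with $\{v_l^*>u_l\}\subseteq E_l\subseteq\{v_l^*\ge u_l\}$. Put
$$\eta_l=\mathbb E\{v_l^*1_{E_l}\}\ge \frac{u_l}{2K},\qquad \eta=\sum_l\eta_l.$$
Let each link transmit in its best mode when $E_l$ occurs. Independently of $E_l$, all its neighbors are idle with probability at least $1/2$. Thus $\mathrm{RA}(w)\ge\eta/2$, and we may assume $\eta\le\mathrm{OPT}/8$.

Take an optimal deterministic coordinated schedule and silence its failing links. Silencing a link never causes another to fail. Now silence link $l$ in four further cases, in order.

- Its value exceeds $u_l$. This costs at most $\eta_l$.
- Its value is at most $u_l/(2K)$. This costs at most $\eta_l$.
- It has a neighbor $j$ with $u_j>2K^2u_l$. This costs at most $u_l\le\eta_j/K$, and hence at most $\eta$ over all links.

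At this point the values of equal or adjacent links are within a factor $4K^3$. This gives property 3, and each link has at most $MP$ labels. The last case is the following.

- Its active label has probability less than $1/(2KMP)$. This costs at most $u_l/(2K)\le\eta_l$.

The total cost is at most $4\eta\le\mathrm{OPT}/2$. □

The first alternative implies both parts of Theorem 1, so assume the second. From now on, only labels and classes of positive probability are considered. Let $\xi_i$ indicate that label $i$ is active, and put $p_i=\mathbb E\{\xi_i\}$. Let $\mathcal I_k$ be the set of labels of class $k$, and $\mathcal I_{\ge k}$ the set of class at least $k$. Define
$$x_k\triangleq\sum_{i\in\mathcal I_k}p_i,\qquad y_k\triangleq\sum_{i\in\mathcal I_{\ge k}}p_i,\qquad\kappa\triangleq1+\ln(2KMP).$$
Then
$$\sum_k2^kx_k\ge\frac{\mathrm{OPT}}4,\qquad\sum_k2^ky_k\le2\sum_k2^kx_k. \tag{2}$$
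Entropy $H$ and mutual information $I$ are measured in nats. Property 2 gives
$$H(\xi_i)\le p_i\ln(e/p_i)\le\kappa p_i. \tag{3}$$

For labels $i=(l,a,k)$ and $i'=(j,a',k')$ and a state $s$ of link $l$, define the *mean interference*
$$c_i(i',s)\triangleq\mathbb E\{\min[1,\phi_{lj}(a',a,s,Z_{lj})]\}$$
if $j\in\mathcal N(l)$, and $c_i(i',s)\triangleq0$ otherwise. Throughout, $l$ denotes the link of label $i$.

A coordinated controller can pick links whose cross gains happen to be small. The next lemma limits this advantage.

*Lemma 2:* For $i\in\mathcal I_k$, let $\Phi_i=\sum_{i'\in\mathcal I_{\ge k}}c_i(i',S_l)\xi_{i'}$. Then
$$\sum_{i\in\mathcal I_k}\mathbb E\{\xi_i\Phi_i\}\le4\kappa y_k.$$

*Proof:* Let $\xi=(\xi_i)_{i\in\mathcal I_{\ge k}}$. Fix possible values $s$ of $S$ and $z$ of $\xi$. Together they determine each $\Phi_i$. Given $S=s$, the event $\xi=z$ requires the following for each $i\in\mathcal I_k$ with $z_i=1$: the terms $\min[1,\phi_{lj}]$, taken over the neighbors and modes specified by $z$, sum to at most 1.

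These terms involve distinct gains and are independent. For $Y\in[0,1]$ we have $\mathbb E\{e^{-Y}\}\le e^{-\mathbb E\{Y\}/2}$. Markov's inequality applied to the exponential of each negated sum gives
$$\Pr[\xi=z\mid S=s]\le\prod_{i\in\mathcal I_k:\,z_i=1}e^{1-\Phi_i/2}.$$
Take negative logarithms and expectations, and use (3):
$$\frac12\sum_{i\in\mathcal I_k}\mathbb E\{\xi_i\Phi_i\}-x_k\le H(\xi\mid S)\le\kappa y_k.$$
The result follows because $x_k\le y_k$ and $\kappa\ge1$. □

### B. Observing the Schedule

Set
$$T\triangleq\frac{\ln\kappa}{8\kappa},\qquad B\triangleq\frac{2304\,\kappa^2}{\ln\kappa},\qquad\delta\triangleq\frac TK.$$
We observe $X$ in rounds $(k,t)$. The classes $k$ are processed in decreasing order, and for each class $t$ runs through $1,\dots,K$. In round $(k,t)$ we see, for every $i\in\mathcal I_k$, a Poisson variable $O_i(t)$ with mean $\delta\xi_i$. All these variables are independent given $(S,Z)$.

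Let $F_{k,t}$ denote the observations made before round $(k,t)$. Let $F_k$ denote all observations of classes at least $k$.

*Lemma 3:* $\sum_lI(S_l;F_k)\le T\kappa y_k$.

*Proof:* The states are independent, so the left side is at most $I(S,Z;F_k)$. This is at most the expected relative entropy of the conditional law of $F_k$ given $(S,Z)$ with respect to any fixed law. Choose the law under which the $O_i(t)$ are independent Poisson variables with means $\delta p_i$. Each observation contributes
$$\delta\,\mathbb E\{\xi_i\ln(\xi_i/p_i)-\xi_i+p_i\}=\delta p_i\ln(1/p_i)\le\delta\kappa p_i.$$
Sum over the labels in $\mathcal I_{\ge k}$ and the $K$ rounds of each. □

For $i\in\mathcal I_k$, define the posterior quantities
$$m_i(t)\triangleq\Pr[\xi_i=1\mid F_{k,t}],\qquad m_i(t,s)\triangleq\Pr[\xi_i=1,\,S_l=s\mid F_{k,t}],$$
$$D_i(t,s)\triangleq\sum_{i'\in\mathcal I_{\ge k}}c_i(i',s)\,m_{i'}(t).$$
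Because heavier classes are observed first, $D_i(t,s)$ is a function of $F_{k,t}$. Let $\tau$ be uniform on $\{1,\dots,K\}$ and independent of everything else.

The following lemma is the main estimate. If the posterior kept predicting heavy interference at a link, then interferers would soon be observed. Their absence at an active link is surprising, and the available surprise is limited by entropy.

*Lemma 4 (Posterior Interference):*
$$\sum_{i\in\mathcal I_k}\mathbb E\{\xi_iD_i(\tau,S_l)\}\le\frac{18\kappa y_k}{T}.$$

*Proof:* Fix $i\in\mathcal I_k$ and a state $s$, and abbreviate $c_{i'}=c_i(i',s)$. Consider a round $(k',t)$ with $k'\ge k$, and put
$$R=\sum_{i'\in\mathcal I_{k'}}c_{i'}O_{i'}(t),\qquad Y=\delta\sum_{i'\in\mathcal I_{k'}}c_{i'}\xi_{i'}.$$
Each neighbor has at most one active label, so $Y\le\delta K=T\le1$. Given $(S,Z)$ and the earlier observations, the mean of $e^{-R}$ is
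$$\exp\Big(-\delta\sum_{i'\in\mathcal I_{k'}}\xi_{i'}(1-e^{-c_{i'}})\Big)\le e^{-Y/2}\le1-\frac Y3.$$
Therefore
$$\mathbb E\{e^{-R}\mid F_{k',t}\}\le\exp\Big(-\frac\delta3\sum_{i'\in\mathcal I_{k'}}c_{i'}m_{i'}(t)\Big).$$
Iterating over all rounds with $k'\ge k$ gives $\mathbb E\{e^{\Psi_i(s)}\}\le1$, where
$$\Psi_i(s)\triangleq\frac\delta3\sum_tD_i(t,s)-\sum_t\sum_{i'\in\mathcal I_{\ge k}}c_i(i',s)O_{i'}(t)$$
is a function of $F_k$.

We now use the Donsker–Varadhan inequality in the following form: if $\mathbb E\{e^{\Psi(a,F)}\}\le1$ for every fixed $a$, then $\mathbb E\{\Psi(A,F)\}\le I(A;F)$. Let $J_l$ be the active class $k$ label of link $l$, or $\emptyset$ if there is none, and put $\Psi_\emptyset=0$. Taking $A=(J_l,S_l)$ yields
$$\mathbb E\{\Psi_{J_l}(S_l)\}\le I(J_l,S_l;F_k)\le I(S_l;F_k)+H(J_l).$$
By (3), $\sum_lH(J_l)\le\kappa x_k$. Sum over $l$, and use Lemma 3 and $\mathbb E\{O_{i'}(t)\mid S,Z\}=\delta\xi_{i'}$:
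$$\frac T3\sum_{i\in\mathcal I_k}\mathbb E\{\xi_iD_i(\tau,S_l)\}\le T\sum_{i\in\mathcal I_k}\mathbb E\{\xi_i\Phi_i\}+T\kappa y_k+\kappa x_k.$$
By Lemma 2 and $T\le1$, the right side is at most $6\kappa y_k$. □

Let $\pi_l(s)=\Pr[S_l=s]$, where states of probability zero are discarded. For $i\in\mathcal I_k$, call the pair $(i,s)$ *good* if
$$\Pr[S_l=s\mid F_{k,\tau}]\le B\pi_l(s)\qquad\text{and}\qquad D_i(\tau,s)\le B/2. \tag{4}$$
Here and below $F_{k,\tau}$ includes the value of $\tau$. Goodness is determined by $F_{k,\tau}$.

*Lemma 5:*
$$\sum_k2^k\sum_{i\in\mathcal I_k}\Pr[\xi_i=1\text{ and }(i,S_l)\text{ is good}]\ge\frac{\mathrm{OPT}}8. \tag{5}$$

*Proof:* Fix $k$ and $t$, and let $h_l(s)=\Pr[S_l=s\mid F_{k,t}]/\pi_l(s)$. The function $h\ln h-h+1$ is nonnegative, and is at least $h(\ln B-1)$ when $h>B$. Hence
$$I(S_l;F_{k,t})=\mathbb E\Big\{\sum_s\pi_l(s)\big[h_l(s)\ln h_l(s)-h_l(s)+1\big]\Big\}\ge(\ln B-1)\Pr[h_l(S_l)>B].$$
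We have $\ln B-1\ge\ln\kappa$. By Lemma 3, the expected number of active class $k$ labels that violate the first condition in (4) is at most $T\kappa y_k/\ln\kappa=y_k/8$.

By Lemma 4 and Markov's inequality, the expected number that violate the second is at most $36\kappa y_k/(TB)=y_k/8$. Thus the left side of (5) is at least $\sum_k2^k(x_k-y_k/4)$. Now apply (2). □

### C. Derivation of Theorem 1

Let the shared randomness generate $\tau$ and all the observations from a *simulated* copy of $(S,Z)$, independent of the real channels. When its real state is $s$, link $l$ uses a private coin to select label $i$ with probability
$$q_i(s)\triangleq\frac{m_i(\tau,s)}{B\pi_l(s)}\,1\{(i,s)\text{ is good}\}.$$
By (4), these probabilities sum to at most 1 over the labels of any one class on link $l$. Given the shared randomness, links select independently, and label $i$ is selected with probability
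$$\sum_s\pi_l(s)q_i(s)\le\frac{m_i(\tau)}B. \tag{6}$$
Averaging over the shared randomness, label $i$ is selected with probability
$$\frac1B\Pr[\xi_i=1\text{ and }(i,S_l)\text{ is good}]. \tag{7}$$
A selected label of class $k$ has real value at least $2^k$, because $q_i(s)>0$ implies $m_i(\tau,s)>0$.

*Part (a).* Choose a residue modulo $P$ whose classes contribute at least $\mathrm{OPT}/(8P)$ to (5), and allow only those classes. By property 3 of Lemma 1, each link has at most one allowed class, so the selection rule is well defined. Adjacent links that have allowed classes have the same one. A link transmits in the mode of its selected label.

Suppose link $l$ selects $i$ in state $s$. Its cross gains are independent of all selections. By (4) and (6), the conditional mean of $\sum_j\min[1,\phi_{lj}]$ is at most $D_i(\tau,s)/B\le1/2$. Failure of (1) forces this sum to be at least 1. Hence the link succeeds with probability at least $1/2$. By (7),
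$$\mathrm{RA}(w)\ge\frac{\mathrm{OPT}}{16PB}.$$

*Part (b).* Here $M=1$, so the state of a link determines its class and all classes can be allowed. A link that selects a label of class $k$ announces priority $k$. In a conflict network, $c_i(i',s)=1$ for labels on adjacent links. By (4) and (6), some neighbor announces priority at least $k$ with probability at most $1/2$. The winners form an independent set, so all of them succeed. By (5) and (7),
$$\mathrm{CON}(w)\ge\frac{\mathrm{OPT}}{16B}.$$

Since $P=O(\ln K)$ and $\kappa=\Theta(\ln(KM))$, this proves Theorem 1. □

## V. Limits of Local Control

Here we prove Theorem 2. In each construction, links are independently ON with a common probability $p$. It suffices to bound deterministic policies. For random access and contention we may also assume that OFF links stay silent, since their attempts can only hurt.

### A. Finding Large Coordinated Schedules

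The following lemma is a form of the planting argument in [21].

*Lemma 6:* Let $A$ and $A'$ be i.i.d. random independent sets of a graph, each with exactly $\nu$ links. Suppose that
$$\mathbb E\big\{p^{-|A\cap A'|}\,1\{|A\cap A'|>\nu/2\}\big\}\le\frac1{16}. \tag{8}$$
Then, with probability at least $1/2$, the ON links contain an independent set of size at least $\nu/2$.

*Proof:* Let $Y$ be the set of ON links, independent of $A$ and $A'$. Put $f(y)=p^{-\nu}\Pr[A'\subseteq y]$. Then $\Pr[A\cup Y=y]=f(y)\Pr[Y=y]$, and so $\Pr[f(A\cup Y)\le1/4]\le1/4$.

Let $f'$ be the part of $f(A\cup Y)$ contributed by sets $A'$ with $|A\cap A'|>\nu/2$. Its mean is the left side of (8), so $\Pr[f'\ge1/4]\le1/4$. With probability at least $1/2$ we therefore have $f(A\cup Y)>f'$. Then some independent set $A'\subseteq A\cup Y$ of size $\nu$ has at least $\nu/2$ links outside $A$, and these are ON. □

### B. One Round of Contention

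Let $d$ be large and even, and let $p=2^{-d}$. The graph $G_d$ has links $(x,y)\in\mathbb F_2^d\times\mathbb F_2^d$. Links $(x,y)$ and $(x',y')$ conflict when $x\cdot y'+x'\cdot y=1$. All weights are 1.

*Lemma 7:* In $G_d$, $\mathrm{CON}\le14$.

*Proof:* The matrix $Q$ with entries $(-1)^{x\cdot y'+x'\cdot y}$ satisfies $Q^{\mathsf T}Q=4^dI$. A link $u$ has $(|A|-(Q1_A)_u)/2$ neighbors in a set $A$. Since $\|Q1_A\|^2=4^d|A|$, at most $4\cdot4^d/|A|$ links have fewer than $|A|/4$ neighbors in $A$.

List the links that announce when ON in order of decreasing priority, breaking ties arbitrarily. The first $1/p$ of them deliver at most 1 packet on average. For $\alpha=1,2,4,\dots$, let $A$ consist of the first $\alpha/p$ links, and consider the next $\alpha/p$ links (or all that remain). Such a link wins only if it is ON and its neighbors in $A$ are OFF.

At most $4/(\alpha p)$ of these links have fewer than $|A|/4$ neighbors in $A$, and they contribute at most $4/\alpha$. The others contribute at most $\alpha e^{-\alpha/4}$. Finally,
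$$1+\sum_{\alpha=1,2,4,\dots}\big(4/\alpha+\alpha e^{-\alpha/4}\big)<14.$$
□

*Lemma 8:* Let $\nu=\lfloor d^2/(60\log_2d)\rfloor$. For large $d$, with probability at least $1/2$ the ON links of $G_d$ contain an independent set of size at least $\nu/2$.

*Proof:* For a symmetric $d\times d$ binary matrix $\Sigma$, the $2^d$ links $(x,\Sigma x)$ form an independent set. Choose $\Sigma$ uniformly, and let $A$ be a uniform $\nu$-subset of this set. Define $\Sigma'$ and $A'$ in the same way, independently.

Let $z$ be the dimension of the kernel of $\Sigma+\Sigma'$. The two full sets share $2^z$ links. Any given $j$ of these lie in both $A$ and $A'$ with probability at most $(\nu p)^{2j}$. Given $\Sigma$ and $\Sigma'$, the expectation in (8) is thus at most
$$\sum_{\nu/2<j\le\nu}(\nu^22^{z-d})^j.$$
This is $o(1)$ if $z\le d/2$. It is always at most $\nu^{3\nu}\le2^{d^2/10}$.

If $z>d/2$, some $d/2$ rows span the row space of the uniform symmetric matrix $\Sigma+\Sigma'$. These rows determine the matrix. Indeed, the corresponding columns are known by symmetry and span the column space, so a vector in the row space is determined by its entries in those columns. At least $d^2/8$ otherwise free entries are thereby fixed, and so $\Pr[z>d/2]\le2^{d-d^2/8}$. Hence the left side of (8) is $o(1)$, and Lemma 6 applies. □

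Take the largest even $d$ with $4^d\le K$. Lemmas 7 and 8 give $\mathrm{OPT}/\mathrm{CON}\ge\nu/56$. This proves Theorem 2(b). □

### C. Random Access

We stack many weight levels so that coordination can use all of them, while random access can use essentially one. Keep $d$, $p$, and $\nu$ as above, and put $R=d^5$ and $m=\lfloor d/\log_2R\rfloor$.

Level $h\in\{0,\dots,m-1\}$ consists of $R^h$ disjoint copies of $G_d$, with link weight $R^{-h}$. There are at most $8^d$ links. For $h<h'$, each link of level $h$ conflicts with each link of level $h'$ independently with probability
$$e_h\triangleq\frac1{2m\nu R^h}.$$
This random graph is drawn once and then fixed.

*Coordination.* In each copy, use the channel states to choose an independent set of $\lceil\nu/2\rceil$ ON links, if one exists. Drop every chosen link that conflicts with a chosen link of a smaller level. Over the random graph, a link is dropped with probability at most $\sum_he_h\nu R^h=1/2$.

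By Lemma 8, the remaining weight has mean at least $m\nu/8$. It never exceeds $m\nu$. Therefore $\mathrm{OPT}(w)\ge m\nu/16$ with probability at least $1/16$ over the graph.

*An expansion property.* Put $n_h=\lceil R^h/(mp)\rceil$. With probability $1-o(1)$, for all $h<h'$, any $n_h$ links of level $h$ and any $n_{h'}$ links of level $h'$ have more than $e_hn_hn_{h'}/2$ conflicts between them.

To see this, note that a given pair of sets fails with probability at most $\exp(-e_hn_hn_{h'}/8)$ by the Chernoff bound. Here $e_hn_h\ge2^d/(2m^2\nu)$, and there are at most $8^{2dn_{h'}}$ pairs of sets. A union bound proves the claim. Fix a graph that has this property and satisfies $\mathrm{OPT}(w)\ge m\nu/16$.

*Random access.* Call a link *enabled* if it transmits when ON. Any collection of fewer than $n_h$ links of level $h$ contributes weight at most $1/m$ on average. If every level $h$ has fewer than $n_h$ enabled links, the total is at most 1.

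Otherwise, let $h'$ be the largest level with at least $n_{h'}$ enabled links, and let $A$ consist of $n_{h'}$ of them. Each larger level contributes at most $1/m$. Level $h'$ contributes at most 14, by Lemma 7.

Consider a level $h<h'$. By the expansion property, fewer than $n_h$ of its links have at most $e_hn_{h'}/2$ neighbors in $A$. These contribute at most $1/m$. For any other link, the probability that all its neighbors in $A$ are OFF is at most
$$\exp(-pe_hn_{h'}/2)\le\exp\big(-R/(4m^2\nu)\big)\le e^{-d/4}.$$
This event is independent of the states in the link's own copy of $G_d$. By Lemma 7, these links contribute at most $14e^{-d/4}$.

Altogether, $\mathrm{RA}(w)\le15+14me^{-d/4}\le16$. Take the largest even $d$ with $8^d\le K$. Since $m\nu=\Omega(d^3/\ln^2d)$, this proves Theorem 2(a). □

### D. Any Number of Local Rounds

Let $k$ be the largest integer with $k^{6k+2}\le K$, so that $k=\Theta(\ln K/\ln\ln K)$. Let $n$ be a large multiple of $k$, and put
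$$q=k^6,\qquad p=k^{-3},\qquad g=\frac{\lceil3\ln k\rceil}{k}\,n.$$
For large $k$ we have $g\le n/6$, $en/g\le k$, and $gk\ge3n$. Below, $o(1)$ refers to $n\to\infty$ with $K$ and $r$ fixed.

Take $n$ variables with values in $\{1,\dots,q\}$, and $n$ *blocks*. Assign variables to blocks through $k$ independent uniform bijections. Each block contains between 1 and $k$ variables, and each variable lies in at most $k$ blocks.

A given set of $g$ blocks misses a given set of $g$ variables with probability at most $(1-g/n)^{gk}\le k^{-3g}$. There are at most $(en/g)^{2g}\le k^{2g}$ such pairs of sets. We may therefore fix the blocks so that

$$\text{any }g\text{ blocks cover all but fewer than }g\text{ variables.} \tag{9}$$

A link is a block together with an assignment of values to its variables. Two links conflict if they disagree on a variable. The degree is at most $k^2q^k\le K$, and $L\le nq^k$. All weights are 1.

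For a full assignment $\sigma$, let $A(\sigma)$ be the independent set of $n$ links that agree with $\sigma$. Every independent set lies in some $A(\sigma)$.

*Coordination.* Let $\sigma$ and $\sigma'$ be independent and uniform. If $|A(\sigma)\cap A(\sigma')|>n/2$, then by (9) they differ in fewer than $g$ variables. This has probability at most $2^nq^{-(n-g)}\le2^nk^{-5n}$. The left side of (8), with $\nu=n$, is therefore at most $2^nk^{-2n}$. Lemma 6 gives $\mathrm{OPT}\ge n/4$.

*Local policies.* Fix a deterministic $r$-local policy, and let $\mathcal A(S)$ be the independent set of ON links that succeed. Changing one state changes the membership of at most $\Delta=(K+1)^{r+1}$ links. Take $n\ge\Delta^4$. We show that $\mathbb E|\mathcal A(S)|<9g$.

Suppose not. McDiarmid's bounded differences inequality gives
$$\Pr[|\mathcal A(S)|<8g]\le\exp\big(-2g^2/(L\Delta^2)\big)=e^{-\Omega(\sqrt n)}.$$
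Starting from a channel vector $S^0$, form $S^1,\dots,S^{kL}$ by resampling one link at a time in cyclic order. Each $S^t$ has the channel distribution. Write $\mathcal A_t=\mathcal A(S^t)$. With probability $1-o(1)$, all these sets have at least $8g$ links.

Set $t_1=0$ and $\mathcal U_j=\mathcal A_{t_1}\cup\dots\cup\mathcal A_{t_j}$. For $j<k$, let $t_{j+1}$ be the first time in $(t_j,t_j+L]$ with $|\mathcal A_t\cap\mathcal U_j|\le2g$.

The time $t_j$ is a stopping time, and $S^{t_j+L}$ is independent of the history up to $t_j$. Also $|\mathcal U_j|\le kn$. By Markov's inequality for the number of ON links of $\mathcal U_j$ at time $t_j+L$, the time $t_{j+1}$ fails to exist with probability at most
$$\frac{pkn}{2g}\le\frac1{6k\ln k}.$$
Hence, with probability at least $1/2$, all of $t_1,\dots,t_k$ exist and every $\mathcal A_t$ has at least $8g$ links.

On this event, the overlap with $\mathcal U_j$ exceeds $2g$ at time $t_{j+1}-1$, and one step changes it by at most $\Delta\le g$. So $\mathcal A_{t_{j+1}}$ has at least $g$ links inside $\mathcal U_j$ and at least $6g$ outside. Consequently there are times $t_j$, assignments $\sigma_j$, and pairwise disjoint sets $N_j\subseteq A(\sigma_j)$, for $j=1,\dots,k$, such that:

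- each $N_j$ has $6g$ links, all ON at time $t_j$;
- each $A(\sigma_{j+1})$ shares at least $g$ links with $A(\sigma_1)\cup\dots\cup A(\sigma_j)$.

We bound the probability of such a configuration by counting. The times have at most $(kL+1)^k$ choices. The assignment $\sigma_1$ has $q^n\le k^{2gk}$ choices.

For each later assignment, choose $g$ shared links in at most $(ekn/g)^g\le k^{2g}$ ways. They lie in distinct blocks, so by (9) the remaining variables have at most $q^g=k^{6g}$ assignments. Each $N_j$ has at most $\binom n{6g}\le k^{6g}$ choices.

For fixed choices, the $6gk$ links involved are distinct. They are all ON at their specified times with probability $k^{-18gk}$. The total probability is thus at most
$$(kL+1)^k\,k^{(2+8+6-18)gk}=o(1),$$
a contradiction.

We conclude that $\mathrm{OPT}/\mathrm{LOC}_r\ge n/(36g)=\Omega(k/\ln k)$. This proves Theorem 2(c). □

## VI. Distributed Control

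The policy of Section IV is built from the global channel distribution, but it serves only to show that a good policy exists. A *profile* $f=(f_l)$ assigns a mode $f_l(s)$ to each state of each link. Let $\bar\mu_l(f)$ be the resulting mean rate of link $l$. Then
$$\mathrm{RA}(w)=\max_f\sum_lw_l\bar\mu_l(f),$$
and each term involves only a link and its neighbors. A profile remains useful for many slots, so it can be improved slowly by Gibbs sampling, as schedules are for static channels in [5].

We use the flow control and routing rules of algorithm CLC1 in [1, Sec. III-B], under the assumptions of [1, Theorem 2]. In particular, sources are infinitely backlogged, and utilities are nonnegative, nondecreasing, and concave. As in [1], $U(t)$ is the backlog matrix, $R(t)$ is the admitted data, $W_l^*(t)$ is the differential backlog weight, and $V$ is the flow control parameter. Let $g(\cdot)$ denote total utility, let $G_{max}$ bound $g(R(t))$, and let $\mu_{sym}>0$ be the largest rate simultaneously supportable for all node-commodity pairs with queues.

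Assume that neighbors can exchange control messages and that each receiver can measure its cross gains after the slot. Links that can never deliver data are deleted.

***Resource Allocation by Delayed Learning.*** Time is divided into frames of fixed length. During each frame, links transmit according to their current profile and compute the profile for the next frame. Each connected component of the interference graph does the following.

- *Weights:* Record $w_l=W_l^*(t)$ at the start of the frame. Find the largest weight $w_{max}$ in the component by passing maxima between neighbors. If it is zero, keep the current profile.
- *Samples:* For $n_1$ slots, each link records its state and cross gains, and later receives its neighbors' states. Link $l$ can then compute the empirical rate $\hat\mu_l(f)$ that any profile would have given it.
- *Updates:* Make $n_2$ sweeps through the entries $f_l(s)$ in a fixed order. Resample each entry from its conditional distribution under the law proportional to $\exp\big(\beta\sum_jw_j\hat\mu_j(f)/w_{max}\big)$. This requires only the terms of link $l$ and its neighbors.

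No transmission decision uses another link's current channel state.

*Theorem 3:* Assume independent fading and the setting of this section. Fix $\epsilon\in(0,1)$ and put $\theta=(1-\epsilon)/\rho_0$. If $n_1$ and $\beta$ are sufficiently large, and then $n_2$ is sufficiently large, there is a constant $C'$ such that for every $V>0$,
$$\liminf_{t\to\infty}g\Big(\frac1t\sum_{u<t}\mathbb E\{R(u)\}\Big)\ge\max_{r\in\theta\Lambda}g(r)-\frac{C'}V,$$
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\{\|U(u)\|_1\}\le\frac{C'+VG_{max}}{2\theta\mu_{sym}}.$$
The parameters and $C'$ depend on the network and on $\epsilon$, but not on $V$. In a conflict network, the same algorithm applied to announced priorities achieves $\theta=(1-\epsilon)/\rho_1$.

*Proof:* Consider one component with $w_{max}>0$. Let $\mathcal F$ be its finite set of profiles, and put $\hat J(f)=\sum_lw_l\hat\mu_l(f)/w_{max}$. There are three sources of error.

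First, $\mathbb E\{\max_f\sum_l|\hat\mu_l(f)-\bar\mu_l(f)|\}\to0$ as $n_1\to\infty$. Second, the Gibbs law maximizes $\beta\,\mathbb E\{\hat J\}$ plus entropy, so its mean of $\hat J$ is at least $\max_f\hat J(f)-\ln|\mathcal F|/\beta$. Third, $\hat J$ is bounded uniformly in the weights and samples. Thus one sweep moves between any two profiles with probability bounded away from zero, and the sampler converges to the Gibbs law uniformly as $n_2\to\infty$.

The expected loss in weighted rate is therefore an arbitrarily small multiple of $w_{max}$. Activating the heaviest link alone shows that the component's random access optimum is at least a fixed positive multiple of $w_{max}$. Summing over components and applying Theorem 1, the new profile satisfies
$$\mathbb E\Big\{\sum_lw_l\bar\mu_l(f)\,\Big|\,w\Big\}\ge(1-\epsilon)\,\mathrm{RA}(w)\ge\theta\,\mathrm{OPT}(w).$$

Weights change by a bounded amount over two frames, and the current channels are independent of the current profile and backlogs. Hence, for a constant $C_1$ and all $t$ after the first frame,
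$$\mathbb E\Big\{\sum_lW_l^*(t)\mu_l(t)\Big\}\ge\theta\,\mathbb E\{\mathrm{OPT}(W^*(t))\}-C_1. \tag{10}$$

We finish as in [1, Corollary 1]. For every $r\in\Lambda$, relations (27), (28), and (30) of [1] give, with a constant $C_0$,
$$\mathbb E\{\|U(t+1)\|_2^2-\|U(t)\|_2^2-Vg(R(t))\}\le C_0-Vg(r)+2\,\mathbb E\Big\{\langle U(t),r\rangle-\sum_lW_l^*(t)\mu_l(t)\Big\}.$$
Theorem 1 and relation (31) of [1] give $\langle U(t),r\rangle\le\mathrm{OPT}(W^*(t))$ for every $r\in\Lambda$. In particular, $\mu_{sym}\|U(t)\|_1\le\mathrm{OPT}(W^*(t))$.

Put $C'=C_0+2C_1$. For $r\in\theta\Lambda$, inequality (10) bounds the right side by $C'-Vg(r)$. Summing over time and applying Jensen's inequality gives the utility bound. For $r=0$, the right side is at most $C'-2\theta\mu_{sym}\mathbb E\{\|U(t)\|_1\}$, and summing gives the backlog bound.

For contention, only the order of the finitely many priorities matters, so the set of profiles is again finite. Each rate still depends only on the choices of a link and its neighbors. The same proof applies with $\mathrm{CON}$ in place of $\mathrm{RA}$. □

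The algorithm uses the channel statistics only through the requirement that its parameters be large enough. The frame length, and hence $C'$, may be exponential in the network size.

## VII. Conclusion

Under independent fading and additive threshold interference, current global channel knowledge is worth at most a polylogarithmic factor in the number of interferers and modes. On conflict graphs, the worst-case loss is $(\log K)^{3-o(1)}$ for random access and $\Theta(\log^2K/\log\log K)$ for one round of contention. No bounded number of local rounds reduces it to a constant. Slow coordination based on old measurements is enough to attain the guarantees.

Two gaps remain. Our bounds for random access differ by a factor $\log\log K$. For many rounds of local messages, we have shown only that the exponent of $\log K$ lies between 1 and 2.
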